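# The Number of Controls Needed to Learn a Controlled SDE with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sampled controls are needed to learn the density flows of a controlled stochastic differential equation whose coefficients lie in a Gaussian reproducing kernel Hilbert space. The controls are random $\mathbb R^d$-valued signals of Gevrey order $s$. The target accuracy is $\eta=e^{-L}$, and each experiment has precision polynomial in $\eta$.

In state dimension at least two, every method that works from estimated density flows needs at least a constant times $(L/\log L)^d$ controls. Fokker–Planck matching attains this bound, up to a constant when $d\ge2$ and up to a factor $\log L$ when $d=1$. For methods that use the trajectories themselves, the answer is $L^{d+1-s+o(1)}$ when $s\le d+1$. When $s>d+1$, one control suffices to predict the response to all bounded controls at a nearly parametric rate.

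## 1 Introduction

Identifying a controlled system requires experiments, and each new input signal is a new experiment. We ask how many input signals are needed for the stochastic differential equation (SDE)

$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)\sim p_0,$$

where $X(t)\in\mathbb R^n$, $u(t)\in\mathbb R^d$, and $a=\sigma\sigma^\top$.

Brogat-Motte, Bonalli and Rudi (2024), cited below as BBR, proposed a two-stage method. It estimates the density flow under each of $K$ sampled controls, and then fits $(b,a)$ to the Fokker–Planck equation. Their rates are polynomial in $K$, and their explicit exponents worsen with the state dimension and the number of control parameters. All their experiments use Gaussian kernels. They leave open the rates for these kernels, and also the case of infinite-dimensional control distributions.

We treat Gaussian kernels under a scale of infinite-dimensional control distributions, and prove upper and lower bounds.

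**Contributions.** Let $L=\log(1/\eta)$. The table gives the number of controls required for accuracy $\eta$.

| Observations per control | Range | Number of controls |
|---|---|---|
| Density flow with error $\mathrm{poly}(\eta)$ | $n\ge2$, $d\ge2$, all $s$ | $\Theta\big((L/\log L)^d\big)$ |
| Density flow with error $\mathrm{poly}(\eta)$ | $n\ge2$, $d=1$, all $s$ | between $cL/\log L$ and $CL$ |
| $\mathrm{poly}(1/\eta)$ trajectories | $1\le s\le d+1$ | $L^{d+1-s+o(1)}$ |
| $\mathrm{poly}(1/\eta)$ trajectories | $s>d+1$ | $1$ |
| Exact density flow | $s>d+1$ | at most $(n+1)(n+2)/2$ |

Fokker–Planck matching is therefore an essentially optimal second stage. The first stage, which reduces trajectories to approximate marginals, can cost an unbounded factor in the number of controls. This separation already occurs for a $d$-parameter family of smooth controls, as in BBR.

### 1.1 Related Work

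**Controlled SDE estimation.** Fokker–Planck matching was introduced by Bonalli and Rudi (2025) and extended to controls by BBR. Brogat-Motte et al. (2025) select controls safely and adaptively, with polynomial rates that depend on the number of control parameters. These works give upper bounds only. The rate $\exp(-cK^{1/d}\log K)$ is familiar from Gaussian-kernel interpolation (Rieger and Zwicknagl, 2010). That theory does not apply directly, because a density flow does not reveal the values of the coefficients.

**Analytic systems.** Sontag and Wang (2008) show that one smooth input can be universal for all finite-dimensional analytic systems. Boullé et al. (2026) prove a zero–one law for noiseless identification from one experiment. Musavi et al. (2026) give finite-sample bounds for analytic features. The last two works concern finitely many parameters. Our class is nonparametric, and we quantify the number of inputs at finite precision.

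**Marginal observations.** It is well known that marginals can hide a rotational drift (Weinreb et al., 2018; Nguyen and Malysheva, 2026). Our lower bound for density flows starts from this ambiguity and makes the rotation visible only for a short time.

**Polynomials on smooth curves.** The threshold $d+1$ appears in Coman et al. (2005), who show that Gevrey graphs of smaller order are pluripolar. Our trajectory lower bound uses a dimension count of the kind in Eroshkin (2007). Diederich and Fornæss (1982) constructed a smooth curve that is not pluripolar. We need a quantitative estimate in that direction for a growing number of random graphs. Its proof uses the construction of polynomials by $L^2$ estimates (Bombieri, 1970; Demailly, 1992).

### 1.2 Paper Organization

Section 2 sets up the problem and Section 3 defines two estimators. Section 4 states the bounds, and Section 5 discusses their limits. Appendix A contains the proofs.

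## 2 Problem Setting

**Random controls.** The time horizon is $[0,1]$. Let $e_0=1$, $e_{2j-1}=\cos 2\pi jt$ and $e_{2j}=\sin2\pi jt$. For $s\ge1$, set

$$u_\theta(t)=\sum_{j\ge0}\omega_j\theta_je_j(t),\qquad \omega_j=\exp(-j^{1/s}),\qquad\theta\in\Theta=([-1,1]^d)^{\mathbb N}.$$

Under $\mathbb P_c$, the $\theta_j$ are independent and uniform. The controls are uniformly bounded in every Sobolev norm and have Gevrey order $s$. They are analytic when $s=1$.

**Controlled dynamics.** Let $\mathcal G$ be the reproducing kernel Hilbert space of $\exp(-\gamma|z-z'|^2)$, where $z=(t,x,v)\in\mathbb R^{1+n+d}$. Fix a radial cutoff $\xi\in C_c^\infty(\mathbb R^n;[0,1])$ equal to one on the unit ball $B$. The class $\mathcal F$ consists of the pairs

$$b=\xi b_0,\qquad a=I_n+\xi a_0,\qquad a_0\succeq0,$$

for which every entry of $b_0$ and $a_0$ lies in the unit ball of $\mathcal G$.

Fix an integer $\tau\ge4$ with $\tau>2+n/2$, and a constant $C_0$ that is large in terms of $n$ and $\tau$. A *system* is a pair in $\mathcal F$ together with a density $p_0$ such that $\|p_0\|_{H^\tau}\le C_0$ and $p_0\ge1/C_0$ on $B$.

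**Density flows.** The density $p_u$ under a control $u$ solves $\partial_tp_u=\mathcal L^{(b,a),u}p_u$, where

$$\mathcal L^{(b,a),u}\rho=\tfrac12\sum_{i,j}\partial_i\partial_j\big(a_{ij}(t,x,u(t))\rho\big)-\sum_i\partial_i\big(b_i(t,x,u(t))\rho\big).$$

We write $\theta$ for $u_\theta$ in indices, and $\|\cdot\|_2$ for the norm of $L^2([0,1]\times\mathbb R^n)$.

**Datasets.** The learner observes independent draws $\theta_1,\dots,\theta_K$ from $\mathbb P_c$, together with one of the following.

- *Trajectories:* $Q$ independent paths for each control, recorded at the times $t_\ell=\ell/M$, $0\le\ell\le M$.
- *Density flows:* functions $\hat p_k$, produced by an arbitrary first stage, with $\mathcal E(\hat p_k-p_{\theta_k})\le\varepsilon$.

Here $\mathcal E(\rho)^2=\int_0^1\big(\|\partial_t\rho\|_{L^2}^2+\|\rho\|_{H^2}^2\big)dt$ is the first-stage error of BBR. The second model is the one in which their guarantees are stated.

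**Learning problem.** The *average error* of a prediction $(\tilde p_\theta)_{\theta\in\Theta}$ is $(\mathbb E_\theta\|\tilde p_\theta-p_\theta\|_2^2)^{1/2}$. Our lower bounds concern this error, and they allow the learner to know $p_0$. Our upper bounds are uniform in the control. In them, as in BBR, $\tilde p_u$ is the flow of the learned coefficients $(\hat b,\hat a)$ started from $p_0$.

## 3 Estimation Methods

**Fokker–Planck matching.** Given density flows, choose

$$(\hat b,\hat a)\in\operatorname*{arg\,min}_{(b',a')\in\mathcal F}\ \sum_{k=1}^K\big\|\partial_t\hat p_k-\mathcal L^{(b',a'),\theta_k}\hat p_k\big\|_2^2.\tag{1}$$

This is the estimator of BBR with two changes. The constraint set $\mathcal F$ replaces their penalized parametrization, and an exact integral replaces their collocation points. A minimizer exists by convexity and weak compactness.

**Increment regression.** Given trajectories, let $S=\min(KQ,M)$ and $D=\lceil2\log S/\log\log S\rceil$. Keep the increments $\Delta=X(t_{\ell+1})-X(t_\ell)$ for which $X(t_\ell)\in B$. Regress $M\Delta$ and $M\Delta\Delta^\top-I_n$, by least squares, on polynomials of degree at most $D$ in $(t_\ell,X(t_\ell),u_{\theta_k}(t_\ell))$.

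Fix a cube $V\subset\mathbb R^d$ containing the ranges of all $u_\theta$. Return a pair in $\mathcal F$ whose $(b_0,a_0)$ minimizes, up to $1/S$, the distance to the fitted polynomials in $C^1([0,1]\times\operatorname{supp}\xi\times V)$.

## 4 Learning Guarantees and Lower Bounds

Constants may depend on the fixed objects of Sections 2 and 3, and on $A$ and $\zeta$ where these occur.

### 4.1 Learning from Density Flows

**Theorem 1 (Rates of Fokker–Planck matching).** *There exist $c,C,\mu>0$ such that, for every system, every $K$ and every $\delta\in(0,1)$, the estimator (1) satisfies, with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}\|\tilde p_\theta-p_\theta\|_2\le C(\sqrt K\,\varepsilon)^\mu+Ce^{-cK^{1/d}\log K}+C\delta^{-1/2}e^{-K/16}.$$

*Sketch of proof.* At a fixed $(t,x)$, the residual depends on the past of the control only through finitely many derivatives of the density. As a function of $\theta$, it is therefore close to a space of small dimension. If it is small on the sample, it is small for half of all controls. Analyticity extends this to every control.

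**Theorem 2 (Lower bound for density flows).** *Let $n\ge2$ and $A\ge1$. There exists $c>0$ such that the following holds for all small $\eta$ and all*

$$K\le c\,(L/\log L)^d.$$

*For every estimator, there are a system and a first stage with $\varepsilon\le\eta^A$ for which the average error exceeds $\eta$ with probability at least $1/5$.*

*Sketch of proof.* The drift is a rotation whose speed is an unknown function of the control. The initial density is radial except for a fine ripple, which diffusion quickly erases. The rotation is visible only while the ripple lasts. Each experiment thus reveals only a bounded number of Taylor coefficients of the speed at $u(0)$.

The restriction to polynomial precision cannot simply be dropped.

**Theorem 3 (Exact density flows).** *Let $s>d+1$, $\varepsilon=0$ and $K\ge(n+1)(n+2)/2$. For every system, the estimator (1) almost surely satisfies $\tilde p_\theta=p_\theta$ for all $\theta\in\Theta$.*

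### 4.2 Learning from Trajectories

**Theorem 4 (Rates of increment regression).** *Let $\zeta,\delta\in(0,1)$. There exists $C$, depending also on $\delta$, such that the following holds for every system. If $S\ge C$ and $K\ge(\log S)^{d+1-s+\zeta}$, then with probability at least $1-\delta$,*

$$\sup_{u:[0,1]\to V\ \mathrm{measurable}}\|\tilde p_u-p_u\|_2\le S^{-1/2}\exp\Big(\frac{C\log S}{\log\log S}\Big).$$

When $s>d+1$, one can take $\zeta<s-d-1$ and $K=1$.

**Theorem 5 (Lower bound for trajectories).** *Let $A\ge1$. There exists $c>0$ such that the following holds for all small $\eta$. Suppose that*

$$Q\le\eta^{-A}\quad\text{and}\quad K\le c\,L^{d+1-s}(\log L)^{-d-1},$$

*or that $KQ\le c\eta^{-2}$. Then for every estimator there is a system on which the average error exceeds $\eta$ with probability at least $1/5$. This holds even if the paths are observed continuously.*

The exponent comes from a count. Up to powers of $\log L$, a coefficient has $L^{d+1}$ relevant degrees of freedom in $(t,v)$. One control reveals about $L^s$ of them at polynomial precision. The main work in Theorem 4 is to show that random controls achieve this count stably.

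### 4.3 Number of Sampled Controls

Let $K_{\rm flow}(\eta)$ be the least $K$ for which some estimator has average error at most $\eta$ with probability at least $9/10$, for every system and every first stage with $\varepsilon\le\eta^A$. Define $K_{\rm traj}(\eta)$ in the same way for trajectories with $Q,M\le\eta^{-A}$.

**Corollary 6.** *Fix $A\ge\max(4,2/\mu)$ and $n\ge2$. As $\eta\to0$,*

$$c\Big(\frac L{\log L}\Big)^d\le K_{\rm flow}(\eta)\le C\max\Big\{\Big(\frac L{\log L}\Big)^d,L\Big\},\qquad K_{\rm traj}(\eta)=L^{(d+1-s)_++o(1)}.$$

*If $s>d+1$, then $K_{\rm traj}(\eta)=1$ for all small $\eta$.*

*Proof.* The bounds on $K_{\rm flow}$ follow from Theorems 1 and 2. For $K_{\rm traj}$, combine Theorem 5 with Theorem 4, taking $Q=M=\lceil\eta^{-3}\rceil$ and $\zeta$ arbitrarily small. ∎

**Remark 7 (A finite-dimensional example).** There is a smooth signal $g$ such that, for the family $u_\theta=\theta+g$ with $\theta$ uniform on $[-1,1]^d$, Theorem 2 holds and Theorem 4 holds with $K=1$. See Appendix A.6.

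## 5 Conclusion

With Gaussian kernels, Fokker–Planck matching needs only polylogarithmically many controls, with an exponent that does not involve the state dimension. For $n,d\ge2$, no second stage that relies only on polynomial first-stage accuracy can save more than a constant factor. Larger savings come from the increments of the trajectories.

Some questions remain open. A factor $\log L$ separates the bounds for density flows when $d=1$, and we have not determined the $o(1)$ term for trajectories or the best $\mu$. Theorem 2 uses a radial cutoff and a worst-case initial density that depends on $\eta$. It also uses the spread of $u(0)$, so it does not cover controls that share a common initial segment.

## Appendix A. Proofs

### A.1 Notation and Preliminary Results

The constants $c,C$ may change from line to line. We write $|P|_2$ for the Euclidean norm of the coefficients of a polynomial, and $\Delta(z,h)$ for the closed complex polydisc with center $z$ and radius $h$. Probability spaces are complete. We use five standard facts.

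**(F1) Gaussian kernels** (Steinwart et al., 2006). The functions $\sqrt{(2\gamma)^{|\alpha|}/\alpha!}\,z^\alpha e^{-\gamma|z|^2}$ form an orthonormal basis of $\mathcal G$. Hence, for large $D$,

$$\deg P\le D+1,\quad|P|_2\le2D^{-D}\quad\Longrightarrow\quad\|e^{-\gamma|z|^2}P\|_{\mathcal G}\le1.$$

Each $f$ in the unit ball extends to an entire function with $|f(z)|\le e^{2\gamma|\operatorname{Im}z|^2}$. Its derivatives of any given order are therefore uniformly bounded on real space. By Cauchy's estimate at radius $\sqrt D$, it differs from its Taylor polynomial of degree $D$ by at most $C^DD^{-D/2}$ on any fixed polydisc.

**(F2) Remez inequality** (Brudnyi and Ganzburg, 1973). If $E$ occupies a fraction at least $q$ of a convex body $\mathcal C\subset\mathbb R^m$, then

$$\sup_{\mathcal C}|P|\le(4m/q)^{\deg P}\sup_E|P|.$$

Together with the Bernstein–Walsh inequality in each variable, this shows that the following norms are equivalent up to $C^{\deg P+1}$ in fixed dimension: $|P|_2$, the supremum on a fixed polydisc, and the $L^2$ or supremum norm on a fixed real convex body.

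**(F3) Energy estimates** (Lions and Magenes, 1972). Let $(b,a)\in\mathcal F$, let $u$ be measurable, and let $j\in\mathbb Z$. The coefficients have bounded $x$-derivatives of every order, so the solution of $\partial_t\rho=\mathcal L^{(b,a),u}\rho+f$ satisfies

$$\sup_t\|\rho(t)\|_{H^j}^2+\int_0^1\|\rho\|_{H^{j+1}}^2dt\le C_j\Big(\|\rho(0)\|_{H^j}^2+\int_0^1\|f\|_{H^{j-1}}^2dt\Big).\tag{2}$$

When $f=0$, applying (2) on $i$ consecutive subintervals gives

$$\|\rho(t)\|_{H^{j+i}}\le C_{i,j}\,t^{-i/2}\|\rho(0)\|_{H^j}.\tag{3}$$

For a small $c_*>0$, coercivity and (2) persist on the tube

$$\mathcal T=\{u\in C([0,1];\mathbb C^d):\|\operatorname{Im}u\|_\infty<c_*\}.$$

The isomorphism $\rho\mapsto(\partial_t\rho-\mathcal L^{(b,a),u}\rho,\rho(0))$ depends holomorphically on $u$, hence so does its inverse. Since $\tau>2+n/2$, the maps $u\mapsto\partial_x^\alpha p_u(t,x)$ with $|\alpha|\le2$ are holomorphic and uniformly bounded on $\mathcal T$. They are also continuous in $(t,x)$.

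**(F4) Positivity** (Aronson, 1968). The transition density from $(0,y)$ to $(t,x)$ is at least $ct^{-n/2}e^{-C|x-y|^2/t}$. Hence $p_u\ge c$ on $[0,1]\times B$.

**(F5) Uniform deviations** (Goldberg and Jerrum, 1995; Devroye and Lugosi, 2001). Consider a class of sets indexed by $m$ real parameters. Suppose that membership of each point is decided by at most two quadratic inequalities in the parameters. Then the VC dimension is at most $Cm$. For independent points $Z_i$, not necessarily identically distributed, symmetrization and chaining give

$$\mathbb E\sup_E\Big|\sum_{i=1}^N\big(1_E(Z_i)-\mathbb P(Z_i\in E)\big)\Big|\le C\sqrt{mN}.$$

Finally, $u_\theta(t)-\theta_0$ is independent of $\theta_0$ and lies in $[-\frac12,\frac12]^d$ with probability at least $c$. Therefore, uniformly in $t$,

$$u_\theta(t)\text{ has a density at least }c\text{ on }[-\tfrac12,\tfrac12]^d.\tag{4}$$

### A.2 Organization of the Proofs

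Section A.3 proves Theorem 1, and Section A.4 proves both lower bounds. Section A.5 bounds polynomials from below on the sampled graphs. This estimate yields Theorem 4 in Section A.6 and Theorem 3 in Section A.7.

### A.3 Proof of Theorem 1

We first propagate smallness from a set of controls to all of $\Theta$. The finite-dimensional version is classical (Vessella, 1999).

**Lemma 8 (Propagation across controls).** *For each $q_0>0$ there exist $C$ and $\mu\in(0,1]$ with the following property. Let $f$ be holomorphic on $\mathcal T$ with $|f|\le1$. If $\mathbb P_c(|f(u_\theta)|\le y)\ge q_0$, then $\sup_\Theta|f(u_\theta)|\le Cy^\mu$.*

*Proof.* We may assume that $y$ is positive and small.

**1. One cube.** Let $\mathcal C\subset\mathbb R^m$ be a cube of half-side $h$. Let $g$ be holomorphic and bounded by one on the concentric polydisc of radius $\varrho h$, with $\varrho\ge2$. If $|g|\le y\le1$ on a fraction $q$ of $\mathcal C$, then

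$$\sup_{\mathcal C}|g|\le5y^{1-\kappa},\qquad\kappa=\frac{\log(4m/q)}{\log\varrho}.\tag{5}$$

Indeed, the Taylor polynomial of degree $j=\lfloor\log(1/y)/\log\varrho\rfloor$ is within $2\varrho^{-j-1}\le2y$ of $g$ on $\mathcal C$. By (F2), it is bounded there by $3y(4m/q)^j$.

**2. High frequencies.** Let block $i$ consist of the $\theta_j$ with $2^i\le j<2^{i+1}$. It has dimension $d2^i$. When the other coordinates are real, this block can range over a polydisc of radius $\varrho_i=c2^{-i}\exp(2^{i/s})$ while $u_\theta$ stays in $\mathcal T$. With $q_i=2^{-i}$, the exponent in (5) satisfies $\kappa_i\le Ci2^{-i/s}$ for large $i$. Fix $i_0$ so that $\varrho_i\ge2$ for $i\ge i_0$, and

$$\sum_{i\ge i_0}\kappa_i\le\tfrac12,\qquad\sum_{i\ge i_0}q_i\le\tfrac{q_0}2.$$

Start from $E=\{\theta:|f(u_\theta)|\le y\}$. For $i=i_0,i_0+1,\dots$, replace $E$ by the union of those fibers in the direction of block $i$ that meet $E$ in a fraction at least $q_i$. By Fubini's theorem, this loses measure at most $q_i$. The new set places no restriction on the blocks processed so far. By (5), a bound $y'$ for $|f|$ on the old set becomes $5(y')^{1-\kappa_i}$ on the new one.

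Stop when the weights $\omega_j$ of the later blocks sum to at most $y$. This takes at most $C\log\log(1/y)$ steps. By Cauchy's estimate, $f$ is Lipschitz on real controls, so the later blocks change $f$ by at most $Cy$. We obtain a set $E_0$ of values of $(\theta_j)_{j<2^{i_0}}$, of probability at least $q_0/2$, on which

$$|f|\le5^{C\log\log(1/y)}y^{1/2}+Cy\le Cy^{1/3}$$

for all values of the other coordinates.

**3. Low frequencies.** Fix those other coordinates. Divide the cube of low frequencies into equal subcubes, so small that (5) applies to every cube of that size with $q=q_0/2$ and $\kappa\le1/2$. One subcube meets $E_0$ in a fraction at least $q_0/2$. Every other subcube is reached from it by a chain of boundedly many cubes, each overlapping the previous one by half. Apply (5) along the chain. ∎

*Proof of Theorem 1.* Let $r_u=(\mathcal L^{(b,a),u}-\mathcal L^{(\hat b,\hat a),u})p_u$. Replacing $\hat p_k$ by $p_{\theta_k}$ changes each norm in (1) by at most $C\varepsilon$. Comparison with the true coefficients therefore gives

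$$\sum_k\|r_{\theta_k}\|_2^2\le CK\varepsilon^2.\tag{6}$$

By the product rule,

$$r_u(t,x)=\sum_{|\alpha|\le2}J_\alpha(t,x,u(t))\,\partial_x^\alpha p_u(t,x).\tag{7}$$

Here $J_\alpha$ vanishes for $x\notin\operatorname{supp}\xi$. It is entire in $(t,v)$ and is bounded by $Ce^{2\gamma|\operatorname{Im}(t,v)|^2}$. By (F3), the map $u\mapsto r_u(t,x)$ is holomorphic and uniformly bounded on $\mathcal T$.

We may assume that $K$ is large. Fix $(t,x)$ and let $D=\lfloor c_1K^{1/d}\rfloor$, with $c_1$ small. By Taylor expansion in $v$, the function $\theta\mapsto r_\theta(t,x)$ is uniformly within $\epsilon_D=C^DD^{-D/2}$ of an element of

$$\mathcal S_{t,x}=\operatorname{span}\big\{\theta\mapsto u_\theta(t)^{\alpha'}\partial_x^\alpha p_\theta(t,x):|\alpha'|\le D,\ |\alpha|\le2\big\}.$$

This space has dimension at most $CD^d$ and does not depend on the sample.

Call $(t,x)$ *good* if every set $\{|f|>y\}$, with $f\in\mathcal S_{t,x}$ and $y\ge0$, that has probability at least $1/2$ contains some $\theta_k$. By (F5), the expected uniform deviation of the empirical frequencies of these sets is at most $1/4$ when $c_1$ is small. By the bounded differences inequality, $(t,x)$ is good with probability at least $1-e^{-K/8}$.

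At a good point, take $f$ to be the approximant of the residual and $y=\max_k|f(\theta_k)|$. Then $|r_\theta(t,x)|\le\max_k|r_{\theta_k}(t,x)|+2\epsilon_D$ on a set of probability at least $1/2$. Lemma 8 gives

$$\sup_\theta|r_\theta(t,x)|\le C\big(\max_k|r_{\theta_k}(t,x)|+\epsilon_D\big)^\mu.$$

By Markov's inequality, with probability at least $1-\delta$, the points of $[0,1]\times\operatorname{supp}\xi$ that are not good have measure at most $C\delta^{-1}e^{-K/8}$. Integrating, and using Jensen's inequality and (6), we obtain

$$\sup_\theta\|r_\theta\|_2\le C(\sqrt K\varepsilon+\epsilon_D)^\mu+C\delta^{-1/2}e^{-K/16}.$$

The difference $p_\theta-\tilde p_\theta$ solves the learned equation with source $r_\theta$ and zero initial value. Estimate (2) completes the proof. ∎

### A.4 Proofs of Theorems 2 and 5

Set $c_0=1/(3\tau+3)$ and $D=\lfloor c_0L/\log L\rfloor$. Then $D^{-D}\ge\eta^{c_0}$ and $C^D=\eta^{-o(1)}$. In both proofs, $a=I_n$, and the drift is indexed by a polynomial $P$ on the sphere $|P|_2=D^{-D}$ of a real vector space $\mathcal V$. Write

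$$F_P=e^{-\gamma(t^2+|v|^2)}P,\qquad\chi(x)=\xi(x)e^{-\gamma|x|^2}.$$

Denote the corresponding operator and flow by $\mathcal L^P$ and $p^P$.

**Lemma 9 (Reflection).** *Suppose that each sample of controls determines a subspace $\mathcal W\subset\mathcal V$ with $\dim\mathcal W\ge\frac12\dim\mathcal V$. Let $P'=P-2\Pi_{\mathcal W}P$, where $\Pi_{\mathcal W}$ is the orthogonal projection. Assume that:*

1. *given the controls, the data under $P$ and $P'$ are within total variation $1/5$;*
2. *$\mathbb E_\theta\|p_\theta^P-p_\theta^{P'}\|_2^2>4\eta^2$ whenever $|P-P'|_2\ge D^{-D}$.*

*Then every estimator has, for some $P$, average error greater than $\eta$ with probability at least $1/5$.*

*Proof.* Draw $P$ uniformly from the sphere, independently of the controls, and condition on the controls. The reflection preserves the law of $P$ and the event $|\Pi_{\mathcal W}P|_2^2\ge|P|_2^2/2$. This event has probability at least $1/2$. On it, no prediction is within $\eta$ of both flows, so the two failure probabilities sum to at least $4/5$. The mean failure probability is thus at least $\frac12\cdot\frac25$. ∎

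*Proof of Theorem 2.*

**1. Construction.** Let $g_t$ be the density of $\mathcal N(0,(1+t)I_n)$, and set

$$\lambda=\eta^{-c_0},\qquad\psi_0=g_0\sin(\lambda x_1),\qquad p_0=g_0+\lambda^{-\tau}\psi_0.$$

The Fourier transform of $\psi_0$ consists of two Gaussians centered at distance $\lambda$ from the origin. Hence $\|\psi_0\|_{H^j}\le C_j\lambda^j$ for all $j\in\mathbb Z$. Since $\psi_0$ is odd, $p_0$ is an admissible density.

Let $\mathcal V$ be the polynomials in $v$ of degree at most $D$, and take

$$b_P=F_P(t,v)\,\chi(x)\,(-x_2,x_1,0,\dots,0).$$

By (F1), $(b_P,I_n)\in\mathcal F$. Since $\chi$ is radial,

$$\mathcal L^P=\tfrac12\nabla_x^2-F_P(t,u(t))\,\Omega,\qquad\Omega=\chi\,(x_1\partial_2-x_2\partial_1),$$

where $\nabla_x^2$ is the Laplacian. As $\Omega g_t=0$, we have $p^P=g_t+\lambda^{-\tau}\psi^P$, where $\psi^P$ solves the same equation starting from $\psi_0$. With $H=P-P'$, the difference $\rho=p^P-p^{P'}$ satisfies

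$$\partial_t\rho=\mathcal L^{P'}\rho+f,\qquad f=-\lambda^{-\tau}F_H(t,u(t))\,\Omega\psi^P,\qquad\rho(0)=0.\tag{8}$$

**2. Sampled controls.** Let $m=\lceil A/c_0\rceil$. Let $\mathcal W$ consist of the polynomials whose derivatives of order less than $m$ vanish at every $u_{\theta_k}(0)$. Its codimension is at most $Km^d$. For a small enough constant in the theorem, this is at most half of $\dim\mathcal V\ge D^d/d!$.

Since $H\in\mathcal W$ and the controls are uniformly Lipschitz, $|F_H(t,u_{\theta_k}(t))|\le Ct^m$. By (3),

$$\|\psi^P(t)\|_{H^1}\le Ct^{-m}\|\psi_0\|_{H^{1-2m}}\le Ct^{-m}\lambda^{1-2m}.$$

The powers of $t$ cancel, so $\|f(t)\|_{L^2}\le C\lambda^{-2m}\le C\eta^{2A}$. Estimate (2) with $j=1$, together with (8), gives $\mathcal E(\rho)\le\eta^A$.

Let the first stage return $\hat p_k=(p^P_{\theta_k}+p^{P'}_{\theta_k})/2$. It is admissible, and its output is the same under $P$ and $P'$.

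**3. A new control.** For any $\theta$, let $\alpha_\theta=\|\partial_t\rho(0)\|_{L^2}$. Since $\Omega\psi_0=-\lambda\chi g_0x_2\cos(\lambda x_1)$, equation (8) gives

$$\alpha_\theta\ge c\lambda^{1-\tau}|H(u_\theta(0))|.$$

Both flows are bounded in $H^4$, so $\|\partial_t^2\rho\|_{L^2}\le C$. Therefore $\|\rho(t)\|_{L^2}\ge\alpha_\theta t/2$ for $t\le c\alpha_\theta$, and $\|\rho\|_2^2\ge c\alpha_\theta^5$.

Suppose that $|H|_2\ge D^{-D}$. By Jensen's inequality, (4) and (F2),

$$\big(\mathbb E_\theta\|\rho\|_2^2\big)^{1/2}\ge c\big(\lambda^{-\tau}C^{-D}D^{-D}\big)^{5/2}\ge\eta^{5/6+o(1)}>2\eta.$$

Lemma 9 applies. ∎

*Proof of Theorem 5.* Take $p_0=g_0$. Let $\mathcal V$ be the polynomials in $(t,v)$ of degree at most $D$, and let $b_P=F_P(t,v)\chi(x)(1,0,\dots,0)$.

**1. Sampled controls.** On periodic functions, the norm $\sum_{j\in\mathbb Z}|\hat f(j)|\exp(|j|^{1/s}/2)$ is submultiplicative, because $s\ge1$. The coordinates of $u_\theta$ have norm at most $C$. Hence monomials of degree at most $D$ in these coordinates have norm at most $C^D$.

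Truncate the Fourier series of each such monomial at frequency $m=\lceil(4AL)^s\rceil$. The error is at most $C^D\eta^{2A}$. Then replace each $e^{2\pi ijt}$, $|j|\le m$, by its Taylor polynomial of degree $50m$, which has error at most $e^{-m}$ on $[0,1]$.

This defines a linear map $T_\theta$ from $\mathcal V$ to real polynomials in $t$ of degree at most $D+50m\le CL^s$. It satisfies

$$\sup_t|H(t,u_\theta(t))-T_\theta H(t)|\le\eta^A\qquad\text{whenever }|H|_2\le1.$$

Let $\mathcal W=\bigcap_k\ker T_{\theta_k}$. Its codimension is at most $CKL^s$, which is at most half of $\dim\mathcal V\ge D^{d+1}/(d+1)!$. By Girsanov's theorem, the relative entropy between the path data under $P$ and $P'$ is at most $KQ\eta^{2A}/2$. This tends to zero, so Pinsker's inequality gives condition 1 of Lemma 9.

**2. A new control.** Put $\rho=p^P-p^{P'}$ and $F(t)=F_{P-P'}(t,u_\theta(t))$. Choose $\varphi\in C_c^\infty(\mathbb R^n)$ equal to $x_1$ near $\operatorname{supp}\xi$. Then

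$$\frac d{dt}\langle\varphi,\rho\rangle=\langle(\mathcal L^{P'})^*\varphi,\rho\rangle+F(t)\int\chi\,p^P\,dx.\tag{9}$$

The last integral is at least $c$ by (F4). Multiply (9) by $t(1-t)F(t)$, which has bounded $C^1$ norm, and integrate by parts. This gives

$$\int_0^1t(1-t)F(t)^2\,dt\le C\|\rho\|_2.$$

By (4) and (F2), $\mathbb E_\theta\|\rho\|_2\ge C^{-D}|P-P'|_2^2$. When $|P-P'|_2\ge D^{-D}$, this is at least $\eta^{2c_0+o(1)}>2\eta$. Lemma 9 applies.

**3. The case $KQ\le c\eta^{-2}$.** Compare the constant polynomials $0$ and $C_1\eta$. Multiplying (9) by $t(1-t)$ shows that their flows are more than $2\eta$ apart when $C_1$ is large. The relative entropy is at most $KQC_1^2\eta^2/2$. For small $c$, the two failure probabilities therefore sum to at least $4/5$. ∎

### A.5 Polynomials on the Sampled Graphs

Choose $R\ge1$ so that $\Gamma=[-R,R]^{d+1}$ contains the graphs of all $u_\theta$. Let $\|P\|$ be the supremum of $|P|$ on $\Delta(0,R+3)\subset\mathbb C^{d+1}$. Let $\mathcal P_D$ be the set of complex polynomials of degree at most $D$ with $\|P\|=1$. Define

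$$\nu(E)=\frac1K\sum_{k=1}^K\int_0^11_E(t,u_{\theta_k}(t))\,dt,\qquad\Psi(D,\Lambda)=\mathbb E\sup_{P\in\mathcal P_D}\nu\{|P|<e^{-\Lambda D}\}.$$

**Proposition 10.** *For $\zeta,q\in(0,1)$, there exist $\Lambda$ and $D_*$ such that $\Psi(D,\Lambda)\le q$ whenever $D\ge D_*$ and $K\ge D^{d+1-s+\zeta}$.*

The proof reduces the degree repeatedly, using the following form of the Hörmander–Bombieri construction.

**Lemma 11 (Approximate roots).** *Let $P\in\mathcal P_D$ and $2\le D'\le D$. There exists $\tilde P\in\mathcal P_{D'}$ such that, for all $z\in\Gamma$ and $0<h\le1$,*

$$|\tilde P(z)|\le CDh^{-d-1}\sup_{\Delta(z,h)}|P|^{(D'-1)/D}.$$

*Proof.* Choose $z_0\in\Delta(0,R+3)$ with $|P(z_0)|=1$. Since $|P(z)|\le\max(1,|z|_\infty/(R+3))^D$, we have $|P|\le e$ within distance $1/D$ of $z_0$. By the Schwarz lemma, $|P|\ge1/2$ within distance $1/(8D)$.

Let $\vartheta$ be a cutoff supported in the latter ball, equal to one on the ball of half the radius, with $|\nabla\vartheta|\le CD$. Put $\kappa=(D'-1)/D$, and consider the plurisubharmonic weight

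$$\phi=2\kappa\log|P|+2(d+1)\log|z-z_0|.$$

Hörmander (1990, Theorem 4.4.2) provides a solution of $\bar\partial w=\bar\partial\vartheta$ on $\mathbb C^{d+1}$ with

$$\int|w|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\bar\partial\vartheta|^2e^{-\phi}\le CD^2.$$

The function $w$ is holomorphic near $z_0$, where $e^{-\phi}$ is not integrable. Hence $w(z_0)=0$. So $G=\vartheta-w$ is entire, $G(z_0)=1$, and

$$\int|G|^2|P|^{-2\kappa}(1+|z|^2)^{-d-3}\le CD^2.$$

Since $|P|^{2\kappa}\le(1+|z|^2)^{D'-1}$, this forces $G$ to be a polynomial of degree at most $D'$. The mean value inequality on $\Delta(z,h)$ gives the stated bound for $G$. As $\|G\|\ge1$, we may take $\tilde P=G/\|G\|$. ∎

*Proof of Proposition 10.* Let $\beta=\zeta/(4s)\le1/4$. For a large degree $D$, choose an odd integer $m$ with $D^{s-\zeta/2}\le m\le3D^{s-\zeta/2}$, and put $h=\omega_m/(mD)$. Then

$$Km\ge D^{d+1+\zeta/2},\qquad D^{1/2}\le\log(1/h)\le CD^{1-2\beta}\le D.\tag{10}$$

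Define $N_P(z)^2=\sum_\alpha|\partial^\alpha P(z)/\alpha!|^2h^{2|\alpha|}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$N_P(z)\le\sup_{\Delta(z,h)}|P|\le(D+1)^{(d+1)/2}N_P(z).\tag{11}$$

For a deterministic $0<y\le e^{-D}$, set $y'=y^{1+D^{-\beta}}$ and

$$E_P=\{z\in\mathbb R^{d+1}:N_P(z)>y,\ |P(z)|<y'\}.$$

Steps 1 and 2 show that, with $C$ independent of $y$,

$$\mathbb E\sup_{P\in\mathcal P_D}\nu(E_P)\le CD^{-\beta}.\tag{12}$$

**1. The set $E_P$ is sparse at scale $h$.** Take a real cube of side $h$ and center $z_1$ that meets $\Gamma$. Suppose that $E_P$ occupies a fraction greater than $1/D$ of it.

Let $T$ be the Taylor polynomial of $P$ at $z_1$ of degree $j=\lceil4\log(1/y)/\log(1/h)\rceil$. Since $|P|\le1$ on $\Delta(z_1,1)$,

$$|P-T|\le2(2h)^{j+1}\le h^{j/2}\le y^2\le y'\qquad\text{on }\Delta(z_1,2h).$$

Thus $|T|\le2y'$ on the part of $E_P$ in the cube. By (F2) and scaling, $|T|\le2(CD)^jy'$ on $\Delta(z_1,2h)$. Applying (11) at a point of $E_P$ in the cube gives $y\le3(CD)^jy'$.

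By (10), $j\le5D^{-1/2}\log(1/y)$. Taking logarithms yields $D^{-\beta}\le CD^{-1/2}\log D$, which is false for large $D$. So the fraction is at most $1/D$.

Let $\nu_h$ be obtained from $\nu$ by spreading each value $u_{\theta_k}(t)$ uniformly over its cell in the grid $h\mathbb Z^d$. Each thickened graph carries density $h^{-d}$. It is covered by $C/h$ cubes of the kind just considered, because the controls are uniformly Lipschitz. Hence $\nu_h(E_P)\le C/D$ for every $P\in\mathcal P_D$.

**2. Comparison of $\nu$ and $\nu_h$.** The measure $\nu$ is the average, over $t\in[0,1/m)$, of the empirical measures of the $Km$ points

$$\big(t+i/m,\ u_{\theta_k}(t+i/m)\big),\qquad0\le i<m,\quad1\le k\le K.$$

The measure $\nu_h$ has the corresponding decomposition. It therefore suffices to bound the expected uniform deviation for each fixed $t$.

Condition on the coefficients $\theta_{k,j}$ with $j\ge m$. The vector $Y_k=(u_{\theta_k}(t+i/m))_{i<m}\in\mathbb R^{dm}$ is an invertible affine image of $(\theta_{k,j})_{j<m}$, so it is uniform on a parallelepiped. By discrete Fourier inversion, moving $Y_k$ by at most $h$ in the supremum norm moves each coefficient by at most $2h/\omega_m=2/(mD)$.

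Call $k$ *regular* if the cell of $h\mathbb Z^{dm}$ containing $Y_k$ lies inside the parallelepiped. By a union bound, $k$ is irregular with probability at most $2d/D$.

Now condition on all the cells. For regular $k$, the $m$ values are independent and uniform on their cells. Their conditional laws are thus the corresponding parts of $\nu_h$. Membership in $E_P$ is decided by two quadratic inequalities in the real and imaginary parts of the coefficients of $P$. By (F5) and (10),

$$\mathbb E\sup_P|\nu(E_P)-\nu_h(E_P)|\le C\sqrt{\frac{D^{d+1}}{Km}}+\frac{2d}D\le CD^{-\zeta/4}.$$

This proves (12).

**3. Reduction of the degree.** Let $D'=\lceil D^{1-\beta}\rceil$ and $\Lambda\ge1$, and take $\tilde P$ from Lemma 11. Suppose that $z\in\Gamma$ and $|\tilde P(z)|\ge e^{-\Lambda D'}$. Then (10) and (11) give

$$\log N_P(z)\ge-\frac D{D'-1}\big(\Lambda D'+CD^{1-2\beta}\big)-C\log D>-\Lambda D(1+C_1D^{-\beta}).$$

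Choose $\log y$ equal to the right-hand side. Within $\Gamma$, the set $\{|P|<y'\}$ is then contained in $E_P\cup\{|\tilde P|<e^{-\Lambda D'}\}$. By (12),

$$\Psi\big(D,(1+CD^{-\beta})\Lambda\big)\le\Psi(D',\Lambda)+CD^{-\beta},\tag{13}$$

with $C$ independent of $\Lambda$.

For a base case, note that $1=\|P\|\le(C/h)^D\sup_{\Delta(z,h)}|P|$ for $z\in\Gamma$. Hence $N_P>(ch)^D$ on $\Gamma$. Using (12) with $y=(ch)^D$ gives

$$\Psi(D,CD)\le CD^{-\beta}.\tag{14}$$

**Conclusion.** The hypothesis on $K$ is inherited by all smaller degrees, since $K\ge1$. Iterate (13) until the degree first becomes at most $D_*$, and then apply (14). The final degree is at least $D_*^{1-\beta}$. For large $D_*$, each degree is at least twice the next. The factors $1+CD^{-\beta}$ therefore have a bounded product, and

$$\Psi(D,CD_*)\le CD_*^{-\beta(1-\beta)}.$$

Choose $D_*$ so that the right-hand side is at most $q$. ∎

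### A.6 Proof of Theorem 4 and Remark 7

For large $S$, we have $D\le\log S$, $D^{-D/2}\le S^{-1/2}$ and $C^D=S^{o(1)}$. By Proposition 10 and Markov's inequality, with probability at least $1-\delta/2$, every polynomial in $(t,v)$ of degree at most $D$ satisfies

$$\int|P|^2\,d\nu\ge\tfrac12e^{-2\Lambda D}\|P\|^2.\tag{15}$$

Condition on controls for which this holds.

**1. The design matrix.** Let $\Phi(t,x,v)$ be the vector of monomials of degree at most $D$, multiplied by $1_B(x)$. Let $\hat\Sigma$ be the average of $\Phi\Phi^\top$ over the $KQM$ observations, and let $\Sigma$ be its expectation.

Let $w$ be a unit vector and $P_w$ the polynomial with coefficients $w$. Use (F4), compare the Riemann sum in $t$ with its integral, and apply (15) for each $x$ and then (F2). This gives

$$w^\top\Sigma w\ge c\int_B\int|P_w(t,x,v)|^2\,d\nu\,dx-C^D/M\ge C^{-D}.$$

The trajectories are independent and $|\Phi|\le C^D$, so $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C^D/(KQ)$. Hence $\|\hat\Sigma^{-1}\|\le C^D$ with probability tending to one.

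**2. The regression error.** Let $Y$ be an entry of $M\Delta$ or of $M\Delta\Delta^\top-I_n$. Let $f$ be the corresponding entry of $b_0$ or $a_0$. The coefficients and controls are bounded and Lipschitz. By Itô's formula, on the event $X(t_\ell)\in B$,

$$\mathbb E[Y\mid\text{past}]=f\big(t_\ell,X(t_\ell),u_{\theta_k}(t_\ell)\big)+O(M^{-1/2}),\qquad\mathbb E[Y^2\mid\text{past}]\le CM.$$

Let $w$ be the coefficient vector of the Taylor polynomial of $f$ of degree $D$. The least-squares solution satisfies

$$\hat w-w=\hat\Sigma^{-1}\frac1{KQM}\sum\Phi\,(Y-w^\top\Phi).$$

By orthogonality, the martingale part of this average has second moment at most $C^D/(KQ)$. By (F1), the remaining part is at most $C^D(M^{-1/2}+D^{-D/2})$. Thus, with conditional probability at least $1-\delta/2$, all entries satisfy $|\hat w-w|\le C^DS^{-1/2}$.

**3. The density flows.** The fitted polynomials are then within $C^DS^{-1/2}$ of $(b_0,a_0)$ in $C^1([0,1]\times\operatorname{supp}\xi\times V)$. The same holds for the returned pair, since the true pair is a candidate in the final minimization. For every measurable $u$ with values in $V$, it follows that

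$$\big\|(\mathcal L^{(\hat b,\hat a),u}-\mathcal L^{(b,a),u})p_u(t)\big\|_{H^{-1}}\le C^DS^{-1/2}\|p_u(t)\|_{H^1}.$$

Estimate (2) completes the proof. ∎

*Proof of Remark 7.* Take $s>d+1$ and $K=1$. By Proposition 10 and Fatou's lemma, there are a control $g$ and a constant $\Lambda$ such that $\sup_{P\in\mathcal P_D}\nu\{|P|<e^{-\Lambda D}\}\le1/2$ for infinitely many $D$. Applying this to $P^{\lfloor D/D_1\rfloor}$ gives (15) for every degree $D_1$, with $2\Lambda$ in place of $\Lambda$.

A bounded translation changes $\|P\|$ by a factor at most $C^{D_1}$, so (15) holds for every $\theta+g$, with a larger constant. Beyond (15), the proof above uses only that the controls are uniformly bounded and Lipschitz. The proof of Theorem 2 uses only these two properties and a lower bound on the density of $u_\theta(0)$ on some fixed cube. ∎

### A.7 Proof of Theorem 3

**1. Arcs are uniqueness sets.** Almost surely, no nonzero entire function $G(t,v)$ with $|G(z)|\le Ce^{C|z|^2}$ vanishes on an arc of the graph of $u_\theta$.

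Indeed, suppose that such a $G$ vanishes over a time interval of length at least $1/j$. Its Taylor polynomials have norms bounded away from zero and are at most $C^DD^{-D/2}$ on the arc. For every $\Lambda$, we then have $\sup_{P\in\mathcal P_D}\nu\{|P|<e^{-\Lambda D}\}\ge1/j$ for all large $D$. By Fatou's lemma and Proposition 10 with $K=1$, this event has probability at most $jq$ for every $q>0$.

**2. A rank argument.** Fix $x$ and let $N_0=(n+1)(n+2)/2$. Each perturbation of $(b_0,a_0)$ with entries in $\mathcal G$ defines, through (7), an entire map $J(t,v)\in\mathbb C^{N_0}$. Its residual is $J(t,u_\theta(t))\cdot Z_\theta(t)$, where $Z_\theta(t)=(\partial_x^\alpha p_\theta(t,x))_{|\alpha|\le2}$.

Let $\mathcal K_i$ be the space of those $J$ whose residual vanishes for all $t$ under $\theta_1,\dots,\theta_i$. Let $m_i\le N_0$ be the largest number of its elements whose exterior product is not identically zero. Call $\mathcal K_i$ *complete* if the residuals of its elements vanish for all $t$ and all $\theta$. This holds when $m_i=0$, and it passes from $\mathcal K_i$ to $\mathcal K_{i+1}$.

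Suppose that $\mathcal K_i$ is not complete. Choose $J^0\in\mathcal K_i$ and a time at which its residual is nonzero for some $\theta$. By Lemma 8 with $y=0$, this residual is almost surely nonzero for $\theta_{i+1}$. By continuity, it is nonzero on a time interval $I$.

Assume that $m_{i+1}=m_i$. Take a nonzero exterior product $\Xi$ of $m_i$ elements of $\mathcal K_{i+1}$. By maximality, $J^0\wedge\Xi\equiv0$. Along the graph of $u_{\theta_{i+1}}$, contraction with $Z_{\theta_{i+1}}$ annihilates every factor of $\Xi$. Contracting the identity therefore gives

$$(J^0\cdot Z_{\theta_{i+1}})\,\Xi=0\quad\text{along this graph}.$$

So $\Xi$ vanishes on the arc over $I$, contradicting Step 1. Hence $m_{i+1}<m_i$ almost surely, and $\mathcal K_{N_0}$ is almost surely complete.

**Conclusion.** By Fubini's theorem, almost surely $\mathcal K_{N_0}$ is complete for almost every $x$. When $\varepsilon=0$, inequality (6) and continuity give $r_{\theta_k}\equiv0$ for all $k$. Thus $r_\theta=0$ almost everywhere for every $\theta$, and (2) gives $\tilde p_\theta=p_\theta$. ∎
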